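\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\renewcommand\thesection{\arabic{section}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Os}{\mathcal{O}_*}
\newcommand{\poly}{\mathrm{poly}}

\title{\LARGE \bf Nonlinear Optimal Control with Arbitrary Policy Classes\\ via Receding-Frontier Policy Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the undiscounted infinite-horizon regulator problem for an unknown, possibly unstable, deterministic nonlinear system that is accessed through a simulator. When the optimal value function is smooth and the optimal input is nondegenerate, we reduce globally optimal control, in polynomial time, to online learning of the optimal policy. Consequently, any policy class that approximates the optimal feedback, neural networks included, yields a stabilizing and $\epsilon$-optimal controller. The number of simulator calls is nearly linear in the metric entropy of the class and polynomial in the dimensions and regularity constants. We need no stabilizing initial policy, model class, value function class, or convexity. The main tool is a randomized test of global optimality for black-box controllers, based on heavy-tailed input perturbations.
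\end{abstract}

\section{Introduction}
Policy search is used mostly on nonlinear systems and with nonlinearly parametrized policies, while its global guarantees in control mostly concern the linear quadratic regulator (LQR) \cite{fazel}. Zhang and Ba\c{s}ar \cite{zb} argued that progress should come from building the principle of optimality into the learning algorithm. Their receding-horizon policy gradient (RHPG) solves LQR backward in time, needs no stabilizing initial policy, and obtains stability from near-optimality. They named nonlinear control as a goal of this program.

Three features of LQR are lost in the nonlinear case. The one-step problems are no longer convex. A class that contains the optimal policy need not contain the finite-horizon policies that RHPG passes through. Finally, a policy that is accurate on the training states can be wrong on the states visited later. These obstacles are serious: in general Markov decision processes, a small class that contains the optimal policy does not prevent exponential sample complexity \cite{du,kls}.

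We show that smoothness overcomes all three. Our central result (Theorem \ref{thm:search}) is a polynomial-time procedure that takes \emph{any} candidate controller and an initial state. It either certifies that the controller steers this state to the origin at nearly the globally optimal cost, or returns a state where the controller is wrong, \emph{together with the optimal input at that state}. A simulator can therefore replace an expert who knows the optimal policy. With a standard online learner, this gives a sample complexity nearly linear in $\log|\Pi|$ for any class $\Pi$ that approximates the optimal policy to inverse-polynomial accuracy (Theorem \ref{thm:learn}).

The starting point is the completion of squares in \cite{zb}: an input error causes a value error of second order. Hence a state can be labeled accurately once the policy is known to be fairly accurate on the trajectories that follow it. The difficulty is to know this. Checking each such trajectory by perturbing it produces an exponentially large tree. We prove that one random branch of the tree suffices, provided that the perturbations are heavy-tailed.

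\subsection{Literature Review}
The error propagation analysis of RHPG was corrected and sharpened in \cite{nog}, and the method has been applied to estimation \cite{zmbb} and polytopic systems \cite{sbm}. For nonlinear systems, policy search is known to stabilize a neighborhood of an equilibrium \cite{perdomo}, to find the best policy in a class when the system is nearly linear \cite{han}, and to reach stationary trajectories \cite{pfrommer}. Adaptive dynamic programming for polynomial systems \cite{jiang} starts from a stabilizing policy and parametrizes the value function. The model-based guarantees of \cite{knr,wagenmaker} require dynamics that are linear in known features. We parametrize only the policy, and we compete with all input sequences.

In reinforcement learning, policy search by dynamic programming \cite{psdp} is efficient when the class is closed under policy improvement and the reset distribution has good coverage; see \cite{kls,li} for what happens without closure. The recent efficient algorithm of \cite{mro} for deterministic transitions assumes linear Bellman completeness. DAgger \cite{dagger} reduces control to online learning, but needs an expert. To our knowledge, no polynomial bound for nonlinear regulators was known in terms of the entropy of the policy class alone.

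Several of our ideas have precedents. Curvature gives second-order error bounds for value-based methods in \cite{dw}. Moving the initial state outward from the goal is the reverse curriculum of \cite{florensa}; see \cite{rollin} for a tabular analysis of curricula. Passing a false claim to a random successor by comparing low-degree polynomials is the mechanism of the sum-check protocol \cite{lfkn}, and \cite{iw} combines learning with self-reduction. The learners in \S\ref{sec:online} are the halving and perceptron methods \cite{littlestone}. Lemma \ref{lem:tail} is a variant of the superharmonicity of Riesz kernels \cite{landkof}.

\subsection{Notations}
We use $\|\cdot\|$ for Euclidean and operator norms, and $e_i$ for coordinate vectors. The constant $L\geq 2$ is defined in Assumption \ref{ass}, and $\epsilon$ is the target accuracy. We write $\Os(b)$ for a quantity of norm at most $(L\log\epsilon^{-1})^{C}b$, where $C$ is an absolute constant. Throughout,
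\begin{align}\label{eq:eps}
\epsilon\leq L^{-C_0},\qquad \tau:=\epsilon^{1/21},
\end{align}
where the absolute constant $C_0$ is so large that each of the finitely many factors hidden in $\Os$ is at most $\tau^{-1/8}$.

\section{Preliminaries}
\subsection{Infinite-Horizon Nonlinear Regulator}
Consider $x_{t+1}=f(x_t,u_t)$ with $x_t\in\RR^n$, $u_t\in\RR^m$, and $\|x_0\|\leq 1$. For a stage cost $c$, define
\begin{align*}
V^*(x_0)&:=\inf_{u_0,u_1,\dots}\ \sum_{t=0}^{\infty}c(x_t,u_t),\\
\cQ(x,u)&:=c(x,u)+V^*(f(x,u)).
\end{align*}
Wherever $V^*$ is finite, the advantage $a(x,u):=\cQ(x,u)-V^*(x)$ is nonnegative.

\begin{assumption}\label{ass}
There are constants $2\leq\gamma\leq L$, with $L\geq n+m$, such that the following hold. Here $\BB$ is the ball of radius $2\sqrt\gamma$ in $\RR^n$ or $\RR^m$, and $\Omega:=\{V^*<2\gamma\}$.
\begin{itemize}
\item[(a)] $c(x,u)\geq\|x\|^2+\|u\|^2$ everywhere, and $V^*(x)\leq\gamma\|x\|^2$ on $\BB$.
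\item[(b)] The maps $f$ and $c$ on $\BB\times\BB$, and $V^*$ on $\BB$, are $C^3$, with derivatives of orders one to three bounded by $L$.
\item[(c)] Each $x\in\Omega$ has an input $\pi^*(x)$ with $a(x,\pi^*(x))=0$, and for all $u$,
\[a(x,u)\geq L^{-1}\min\{\|u-\pi^*(x)\|^2,1\}.\]
\end{itemize}
\end{assumption}

Part (a) expresses stabilizability, and part (c) is the nonlinear counterpart of completing the square. After scaling the cost, every LQR problem in \cite{zb} satisfies the assumption. In general, $f$ need not be affine in $u$, and $\cQ(x,\cdot)$ may have many local minima.

The designer knows $L$ and has a simulator. One \emph{call} at a chosen pair $(x,u)$ returns $f(x,u)$, and returns $c(x,u)$ up to an arbitrary error of size at most $\epsilon^2$.

\subsection{Online Learning of Policies}\label{sec:online}
A \emph{hypothesis} is any measurable map $\mu:\RR^n\to\RR^m$. A \emph{counterexample} to $\mu$ is a pair $(y,\hat u)\in\Omega\times\RR^m$ with
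\begin{align}\label{eq:counter}
\|\hat u-\pi^*(y)\|\leq\epsilon,\qquad \|\mu(y)-\hat u\|>4L\epsilon.
\end{align}
An online learner proposes a hypothesis and revises it after each counterexample. It has \emph{mistake bound} $M$ if it can receive at most $M$ counterexamples. We recall two learners.

\emph{Arbitrary classes.} Let $\Pi$ be a finite class with a member within $2\epsilon$ of $\pi^*$ on $\Omega$. Keep the members that are within $3\epsilon$ of all labels $\hat u$ so far, and propose their coordinatewise median. The accurate member is always kept. At a counterexample, some coordinate of the median is more than $3\epsilon$ from the label, so at least half of the members are removed. Thus $M\leq\log_2|\Pi|$. An infinite class that approximates $\pi^*$ within $\epsilon$ is handled through an $\epsilon$-net in the supremum norm.

\emph{Kernel classes.} Suppose that $\|\Theta^*\phi-\pi^*\|\leq2\epsilon$ and $\|\phi\|\leq1$ on $\Omega$, where $\phi$ has any dimension. Propose $\Theta\phi$, starting from $\Theta=0$. At a counterexample, subtract $\epsilon\, d\,\phi(y)^\top$ from $\Theta$, where $d$ is the unit vector along $\Theta\phi(y)-\hat u$. Since $d^\top(\Theta-\Theta^*)\phi(y)\geq5\epsilon$, this decreases $\|\Theta-\Theta^*\|_F^2$ by at least $9\epsilon^2$. Thus $M\leq\|\Theta^*\|_F^2/\epsilon^2$.

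\section{Receding-Frontier Policy Search}
\subsection{Consequences of Dynamic Programming}
We fix a probing radius, two tolerances, and a horizon:
\[\rho:=\tau^{13},\quad \theta:=\tau^{35},\quad \xi:=\tau^{38},\quad N:=\lceil100L\log\tau^{-1}\rceil.\]
Note that $(1-\frac1{2L})^N\leq\tau^{50}$ and $N=\Os(1)$.

\begin{lemma}\label{lem:local}
Let $w:=L^{-C_1}$ for a large absolute constant $C_1$, fixed before $C_0$. The following hold for all $x\in\Omega$.
\begin{itemize}
\item[(i)] Within distance $2\sqrt{Lw}$ of $\pi^*(x)$, the function $a(x,\cdot)$ is $L^{-1}$-strongly convex and its first three derivatives are $\Os(1)$. The first two derivatives of $\pi^*$ are $\Os(1)$.
\item[(ii)] If $\|u-\pi^*(x)\|\leq r$ and $\|y-f(x,u)\|\leq r$, where $r\leq w$, then
\begin{align}\label{eq:descent}
V^*(y)\leq\big(1-\tfrac1{2L}\big)V^*(x)+4L^5r^2.
\end{align}
\item[(iii)] From $\cO((n+m)^2)$ calls one can compute a gain $K$, independent of $x$, with $\pi^*(x)+Kx=\Os(\rho\|x\|+\|x\|^2)$.
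\end{itemize}
\end{lemma}

The gain $K$ solves the LQR problem at the origin. We patch each hypothesis $\mu$ with it to obtain the policy
\begin{align}\label{eq:patch}
\pi(x):=\begin{cases}-Kx,&\|x\|\leq\tau^{11},\\ \mu(x),&\text{otherwise},\end{cases}
\end{align}
and write $x^+:=f(x,\pi(x))$. A \emph{rollout} from $x$ runs $\pi$ until the state has norm at most $\tau^{20}$, for at most $N$ steps. Let $U(x)$ be the accumulated cost if this ball is reached, and $U(x):=\infty$ otherwise. The \emph{gap} is
\[W(x):=U(x)-V^*(x).\]
A rollout measures $U(x)$ up to $\Os(\epsilon^2)$, but the gap is not observable. We call $x$ \emph{good} if $V^*(x)\leq\gamma$ and $W(x)\leq\theta$. We call $x\in\Omega$ \emph{faulty} if $\|\pi(x)-\pi^*(x)\|>5L\epsilon$.

\begin{lemma}\label{lem:roll}
For every hypothesis, the following hold.
\begin{itemize}
\item[(i)] We have $\|\pi-\pi^*\|\leq\epsilon$ on the ball of radius $\tau^{11}$. From $\|x\|\leq\tau^{12}$, the closed loop stays in that ball, converges exponentially to $0$, and has total cost $\Os(\|x\|^2)$.
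\item[(ii)] If $V^*(x)\leq\gamma$ and the rollout from $x$ has no faulty state, then $W(x)=\Os(\tau^{40})$.
\item[(iii)] If $U(x)<\infty$, then $W(x)\geq-L\tau^{40}$ and
\begin{align*}
c(x,\pi(x))+U(x^+)&=U(x)+\Os(\tau^{40}),\\
a(x,\pi(x))&\leq W(x)+\Os(\tau^{40}).
\end{align*}
\item[(iv)] If $x$ is good, then $x^+$ is good and $\|\pi(x)-\pi^*(x)\|\leq\rho$.
\end{itemize}
\end{lemma}

Both lemmas are proved in \S\ref{app:local}.

\subsection{Algorithm Design}
Algorithm 1 tests whether a state $y$ is good, given a coarse estimate $v$ of $V^*(y)$. It uses a symmetric random variable $S$ with density $\frac18|s|^{-5/4}$ on $|s|\geq1$, so that $\Pr(|S|>t)=t^{-1/4}$ for $t\geq1$.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1:} \textsc{Test}$(y,v)$, with $k$ repetitions
\smallskip\hrule\smallskip
\noindent Reject if the measured $U(y)$ exceeds $v+w/4$. Otherwise run $k$ independent walks, and accept if none rejects. A walk starts at $y_0=y$ and does the following for $t=0,\dots,N-1$.
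\begin{enumerate}
\item Draw $d$ uniformly from the unit sphere of $\RR^m$. Put $u_s:=\pi(y_t)+sd$, and let $J(s)$ denote the measured value of $c(y_t,u_s)+U(f(y_t,u_s))$.
\item Measure $J(0)$ and $J(\pm\rho)$. Reject unless they are finite and the parabola $q$ through them satisfies
\[q(0)\leq L\|y_t\|^2+\xi,\quad |q'(0)|\leq\sqrt\xi,\quad |q''|\leq\tau^{-1}.\]
\item Draw $S$ and put $s:=\tau\rho S$. If $|s|>\rho$, end the walk without rejecting.
\item Measure $J(s)$. Reject unless $|J(s)-q(s)|\leq\xi$. Otherwise step $t$ is \emph{passed}, and $y_{t+1}:=f(y_t,u_s)$.
\end{enumerate}
\smallskip\hrule\medskip

A rejection returns at most four \emph{chains}, each a sequence of at most $2N+1$ states that starts at $y$. For the initial check, the chain is the rollout from $y$. For a rejection at step $t$, a chain is $y_0,\dots,y_t$ followed by one of the rollouts of that step. Along a chain, every input is within $\rho$ of the input of $\pi$.

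Algorithm 2 uses two subroutines.

\emph{\textsc{Extend}$(x,y)$}, for a good $x$ and $\|y-x\|\leq w/(10L)$, sets $v$ to the measured $U(x)$ and runs \textsc{Test}$(y,v)$. It succeeds if the test accepts. Otherwise it fails, and bisects the segment $[x,y]$ with the same $v$. This produces a \emph{frontier pair} $(x',y')$, where $x'$ is either $x$ or an accepted state, $y'$ is a rejected state, and $\|x'-y'\|\leq\rho$.

\emph{\textsc{Label}$(x,y)$}, for a good $x$ and $\|y-x\|\leq\rho$, probes the inputs $u^d:=\pi(x)+\rho d$ for $d\in\{0,\pm e_i,e_i+e_j: i,j\leq m\}$. For each $d$ it runs \textsc{Extend}$(x^+,f(y,u^d))$. If all succeed, it measures $J_d:=c(y,u^d)+U(f(y,u^d))$ and returns the Newton step $\hat u:=\pi(x)-\hat H^{-1}\hat g$, where
\[\hat g_i:=\frac{J_{e_i}-J_{-e_i}}{2\rho},\quad \hat H_{ij}:=\frac{J_{e_i+e_j}-J_{e_i}-J_{e_j}+J_0}{\rho^2}.\]

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 2:} Receding-Frontier Policy Search
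\smallskip\hrule\smallskip
\noindent The inputs are a hypothesis $\mu$ and a state $z$ with $\|z\|\leq1$.
\begin{enumerate}
\item Move along the segment from $0$ to $z$ by $\lceil10L/w\rceil$ equal steps of \textsc{Extend}. If all succeed, return ``certified''. Otherwise let $(x,y)$ be the frontier pair.
\item For each chain $(y_i)$ from the rejection of $y$, set $x_0:=x$ and repeat the following for $i=0,1,\dots$
\begin{itemize}
\item Compute $\hat u:=\textsc{Label}(x_i,y_i)$. Return $(y_i,\hat u)$ if $\|\pi(y_i)-\hat u\|>4L\epsilon$.
\item Unless the chain has ended, run \textsc{Extend}$(x_i^+,y_{i+1})$ and set $x_{i+1}:=y_{i+1}$.
\end{itemize}
Whenever \textsc{Extend} fails, including inside \textsc{Label}, restart line 2 with the new frontier pair.
\end{enumerate}
\smallskip\hrule\medskip

Each restart moves the frontier at least one time step closer to the origin. This replaces the backward pass of RHPG, and it involves only the stationary optimal policy.

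\subsection{Testing the Principle of Optimality}
Algorithm 1 examines only local conditions along a few paths. Nevertheless, it detects suboptimality with respect to $V^*$.

\begin{theorem}\label{thm:test}
Let $V^*(y)\leq\gamma$ and $|v-V^*(y)|\leq w/8$.
\begin{itemize}
\item[(a)] If $y$ is not good, then \textsc{Test}$(y,v)$ accepts with probability at most $2^{-k}$.
\item[(b)] If \textsc{Test}$(y,v)$ rejects, then one of its chains contains a faulty state.
\end{itemize}
\end{theorem}

The proof is in \S\ref{app:test}. The idea of (a) is that a walk which is never rejected ends near the origin, where the gap is negligible, so the gap must disappear on the way. At a passed step, the gap of the successor is close to a quadratic polynomial $p(s)$. If the current input is nearly optimal, then $p(0)$ retains the gap. Otherwise $\cQ$ has a slope that the measured costs do not show, so $|p'(0)|$ is large. The next lemma, proved in \S\ref{app:tail}, handles both cases with one distribution.

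\begin{lemma}\label{lem:tail}
Every polynomial $p$ of degree at most two satisfies
\[\EE\,|p(S)|^{-1/4}\leq\max\big\{|p(0)|,\ \tfrac12|p'(0)|\big\}^{-1/4}.\]
\end{lemma}

\begin{remark}
The bound has constant exactly one. Any larger constant would be raised to the power $N$. No nonzero bounded symmetric perturbation achieves constant one: take $p(s)=1+\lambda s$ with small $\lambda$, and apply Jensen's inequality. This is the reason for the heavy tails.
\end{remark}

\subsection{Policy Update and Sample Complexity}
We now state the main results, which are proved in \S\ref{app:search} and \S\ref{app:learn}.

\begin{theorem}\label{thm:search}
Let Assumption \ref{ass} and \eqref{eq:eps} hold. Fix any hypothesis $\mu$, any $\|z\|\leq1$, and $\delta\in(0,\frac12)$. For a suitable $k$, Algorithm 2 uses
\[\poly(L,\log\epsilon^{-1})\cdot\log\delta^{-1}\]
simulator calls, evaluations of $\mu$, and arithmetic operations. With probability at least $1-\delta$, one of the following occurs.
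\begin{itemize}
\item[(a)] It returns ``certified'', and the policy \eqref{eq:patch} steers $z$ to the origin with total cost at most $V^*(z)+\epsilon$.
\item[(b)] It returns a counterexample \eqref{eq:counter} to $\mu$.
\end{itemize}
\end{theorem}

To learn a controller, draw initial states from a distribution $\cD$ on the unit ball, run Algorithm 2 on each, and pass every counterexample to the online learner. Stop when one hypothesis has been certified $\lceil\alpha^{-1}\log(2(M+1)/\delta)\rceil$ times in a row.

\begin{theorem}\label{thm:learn}
Let Assumption \ref{ass} and \eqref{eq:eps} hold, let the learner have mistake bound $M$, and let $\alpha,\delta\in(0,\frac12)$. For every $\cD$, this procedure uses at most
\[\frac{M+1}{\alpha}\cdot\poly\Big(L,\ \log\frac{M+1}{\alpha\delta\epsilon}\Big)\]
simulator calls, calls to the learner, and arithmetic operations. With probability at least $1-\delta$, it returns a policy $\pi$ under which the origin is locally exponentially stable and
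\[\Pr_{x_0\sim\cD}\Big[x_t\to0,\ \sum_{t=0}^\infty c(x_t,\pi(x_t))\leq V^*(x_0)+\epsilon\Big]\geq1-\alpha.\]
In particular, one can take $M=\log_2|\Pi|$ for any finite class $\Pi$ that has a member within $2\epsilon$ of $\pi^*$ on $\Omega$.
\end{theorem}

\begin{remark}
Consider a neural network with $p$ parameters in $[-1,1]$ that is $\Lambda$-Lipschitz in these parameters and can approximate $\pi^*$ within $\epsilon$ on $\Omega$. A grid of parameters gives $M=\cO(p\log(p\Lambda/\epsilon))$. The sample complexity is then nearly linear in $p$ and polylogarithmic in $\epsilon^{-1}$. For the kernel classes of \S\ref{sec:online}, the total running time is polynomial as well. No excitation condition is placed on $\cD$, which may be a point mass.
\end{remark}

\section{Discussions}
\subsection{Role of the Assumptions}
Assumption \ref{ass} does not require incremental stability. Neighboring optimal trajectories may separate exponentially fast for many steps while $V^*$ decreases along both. Our proofs never compare two trajectories over more than one step, so this sensitivity does not enter the bounds.

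The regularity of $V^*$ and $\pi^*$ cannot simply be dropped. Take $n=1$, $f=0$, and
\[c(x,u)=4x^2+\|u\|^2-3x^2b(u-\omega).\]
Here $0\leq b\leq1$ is a smooth bump with $b(0)=1$, supported in the open ball of radius $\frac12$. The vector $\omega$ is one of $2^{\Omega(m)}$ unit vectors at mutual distance at least one. Part (a) holds and $f,c$ are smooth. From $x=1$, the input $\omega$ costs $2$, while any input outside the bump costs at least $4$. A call examines at most one candidate $\omega$. So if $\Pi$ consists of one optimal policy for each $\omega$, the number of calls must be of order $|\Pi|$.

The linear dependence on $\log|\Pi|$ is also necessary. Take $m=1$, $f=0$, and $c=9\|x\|^2+2(u-\mu(x))^2$. Let $\mu$ be a sum, with unknown signs, of $p$ disjoint bumps of the above kind centered on the unit sphere of $\RR^n$, where $n=\cO(\log p)$. Assumption \ref{ass} holds with $L=\cO(\log p)$, and $\log_2|\Pi|=p$. A call reveals at most one sign. Hence order $p$ calls are needed when $\cD$ is uniform on the centers and $\alpha=\delta=1/10$.

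\subsection{Limitations}
The dynamics are deterministic, and the simulator must accept chosen states. The exponents in \eqref{eq:eps} are far from practical, and we have not optimized them. The reduction runs in polynomial time, but the median learner for a general class does not, so for neural networks our result concerns sample complexity only. We do not know whether a policy class is needed at all when only one initial state is of interest.

\section{Conclusion}
For smooth nonlinear regulators, a simulator can certify the global near-optimality of any controller or else correct it at one state. Learning a stabilizing, near-optimal controller from scratch therefore costs at most a polynomial factor more than learning the optimal policy online from an expert. Extending this to persistent process noise and to output feedback remains open.

\begin{thebibliography}{99}
\bibitem{fazel} M. Fazel, R. Ge, S. Kakade, and M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. In \emph{ICML}, 2018.
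\bibitem{zb} X. Zhang and T. Ba\c{s}ar. Revisiting LQR control from the perspective of receding-horizon policy gradient. arXiv:2302.13144, 2023.
\bibitem{du} S. Du, S. Kakade, R. Wang, and L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? In \emph{ICLR}, 2020.
\bibitem{kls} A. Krishnamurthy, G. Li, and A. Sekhari. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405, 2025.
\bibitem{nog} A. Neshaei Moghaddam, A. Olshevsky, and B. Gharesifard. Sample complexity of linear quadratic regulator without initial stability. arXiv:2502.14210, 2025.
\bibitem{zmbb} X. Zhang, S. Mowlavi, M. Benosman, and T. Ba\c{s}ar. Global convergence of receding-horizon policy search in learning estimator designs. arXiv:2309.04831, 2023.
\bibitem{sbm} S. Shakeri, P. Baranyi, and M. Mesbahi. Receding-horizon policy gradient for polytopic controller synthesis. arXiv:2603.29283, 2026.
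\bibitem{perdomo} J. Perdomo, J. Umenberger, and M. Simchowitz. Stabilizing dynamical systems via policy gradient methods. In \emph{NeurIPS}, 2021.
\bibitem{han} Y. Han, M. Razaviyayn, and R. Xu. Policy gradient converges to the globally optimal policy for nearly linear-quadratic regulators. arXiv:2303.08431, 2023.
\bibitem{pfrommer} D. Pfrommer, M. Simchowitz, T. Westenbroek, N. Matni, and S. Tu. The power of learned locally linear models for nonlinear policy optimization. arXiv:2305.09619, 2023.
\bibitem{jiang} Y. Jiang and Z.-P. Jiang. Global adaptive dynamic programming for continuous-time nonlinear systems. arXiv:1401.0020, 2014.
\bibitem{knr} S. Kakade, A. Krishnamurthy, K. Lowrey, M. Ohnishi, and W. Sun. Information theoretic regret bounds for online nonlinear control. In \emph{NeurIPS}, 2020.
\bibitem{wagenmaker} A. Wagenmaker, G. Shi, and K. Jamieson. Optimal exploration for model-based RL in nonlinear systems. arXiv:2306.09210, 2023.
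\bibitem{psdp} J. A. Bagnell, S. Kakade, A. Ng, and J. Schneider. Policy search by dynamic programming. In \emph{NIPS}, 2003.
\bibitem{li} G. Li. The sample complexity of policy learning with $\mu$-resets. arXiv:2608.07772, 2026.
\bibitem{mro} Z. Mhammedi, A. Rakhlin, and N. Okolo. End-to-end efficient RL for linear Bellman complete MDPs with deterministic transitions. arXiv:2603.23461, 2026.
\bibitem{dagger} S. Ross, G. Gordon, and J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. In \emph{AISTATS}, 2011.
\bibitem{dw} Y. Duan and M. Wainwright. Taming ``data-hungry'' reinforcement learning? Stability in continuous state-action spaces. arXiv:2401.05233, 2024.
\bibitem{florensa} C. Florensa, D. Held, M. Wulfmeier, M. Zhang, and P. Abbeel. Reverse curriculum generation for reinforcement learning. In \emph{CoRL}, 2017.
\bibitem{rollin} Q. Li, Y. Zhai, Y. Ma, and S. Levine. Understanding the complexity gains of single-task RL with a curriculum. In \emph{ICML}, 2023.
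\bibitem{lfkn} C. Lund, L. Fortnow, H. Karloff, and N. Nisan. Algebraic methods for interactive proof systems. \emph{J. ACM}, 39(4), 1992.
\bibitem{iw} R. Impagliazzo and A. Wigderson. Randomness vs time: Derandomization under a uniform assumption. \emph{J. Comput. Syst. Sci.}, 63(4), 2001.
\bibitem{littlestone} N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning}, 2, 1988.
\bibitem{landkof} N. S. Landkof. \emph{Foundations of Modern Potential Theory}. Springer, 1972.
\end{thebibliography}

\appendix
\subsection{Proofs of Lemmas \ref{lem:local} and \ref{lem:roll}}\label{app:local}
\emph{Lemma \ref{lem:local}(i).} Let $x\in\Omega$ and $x^*:=f(x,\pi^*(x))$. By parts (a) and (c) of Assumption \ref{ass},
\begin{align}\label{eq:bellman}
\|x\|^2+\|\pi^*(x)\|^2+V^*(x^*)\leq V^*(x)<2\gamma.
\end{align}
Since $V^*(x^*)\geq\|x^*\|^2$, the points $x$, $\pi^*(x)$, and $x^*$ lie in $\BB$ at distance more than $\frac12$ from its boundary. Hence $\cQ$ is $C^3$, with derivatives bounded by $L^{\cO(1)}$, within distance $1/(2L)$ of $(x,\pi^*(x))$.

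Part (c) gives $\nabla_u^2\cQ\succeq2I/L$ at this point. Therefore $\nabla_u^2\cQ\succeq I/L$ within distance $2\sqrt{Lw}$ if $C_1$ is large. As $x'\to x$ we have $a(x',\pi^*(x))\to0$, so part (c) also shows that $\pi^*$ is continuous. The implicit function theorem, applied to $\nabla_u\cQ=0$, then bounds its first two derivatives.

\emph{Lemma \ref{lem:local}(ii).} We have $\|y-x^*\|\leq2Lr$. Since $\nabla V^*(0)=0$, we also have $\|\nabla V^*(x^*)\|\leq L\|x^*\|\leq L^{3/2}\|x\|$. Taylor's theorem and \eqref{eq:bellman} give
\begin{align*}
V^*(y)&\leq V^*(x)-\|x\|^2+2L^{5/2}r\|x\|+2L^3r^2\\
&\leq V^*(x)-\tfrac12\|x\|^2+4L^5r^2.
\end{align*}
Now use $\|x\|^2\geq V^*(x)/L$.

\emph{Lemma \ref{lem:local}(iii).} As $V^*(0)=0$, the quantities $\pi^*(0)$, $f(0,0)$, and $c(0,0)$ vanish. Put
\[F:=Df(0,0),\quad G:=\tfrac12\nabla^2c(0,0),\quad P:=\tfrac12\nabla^2V^*(0).\]
Then $G\succeq I$ and $I\preceq P\preceq LI$. For a gain $K$, let $E_K$ be the map $x\mapsto(x,-Kx)$. The second-order terms of $a\geq0$ and of $a(x,\pi^*(x))=0$ show that
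\[P\preceq E_K^\top(G+F^\top PF)E_K\]
for all $K$, with equality at $K^*:=-D\pi^*(0)$. So $P$ is the positive definite Riccati solution of the LQR problem $(F,G)$, and $K^*$ is its optimal gain.

Finite differences at radius $\rho$ give estimates $(\hat F,\hat G)$ with error $\Os(\rho+\epsilon^2/\rho^2)=\Os(\rho)$. Hence there is $\kappa=\Os(\rho)$ such that, for all $0\preceq X\preceq2LI$,
\begin{align}\label{eq:transfer}
\hat G+(1+\kappa)\hat F^\top X\hat F\preceq(1+\kappa)(G+F^\top XF),
\end{align}
and the same holds with the two problems exchanged.

If $X\succeq0$ satisfies $X\succeq E_K^\top(G+F^\top XF)E_K$ for some $K$, then summing along trajectories shows that $X$ bounds the optimal cost matrix of $(F,G)$. The same is true for $(\hat F,\hat G)$. By \eqref{eq:transfer}, the estimated problem therefore has a Riccati solution $\hat P\preceq(1+\kappa)P$, and in turn $P\preceq(1+\kappa)\hat P$. Thus $\hat P-P=\Os(\rho)$.

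The optimal gain is $H_{uu}^{-1}H_{ux}$, where $H=G+F^\top PF$ has $H_{uu}\succeq I$. So the optimal gain $K$ of the estimated problem is $K^*+\Os(\rho)$. Part (i) completes the proof.

\emph{Lemma \ref{lem:roll}.} On the ball of radius $\tau^{11}$, Lemma \ref{lem:local}(iii) gives $\|\pi(x)-\pi^*(x)\|=\Os(\tau^{11}\|x\|)\leq\epsilon$. By \eqref{eq:descent}, $V^*(x^+)\leq(1-\frac1{3L})V^*(x)$ on this ball. Together with $\|x\|^2\leq V^*(x)\leq L\|x\|^2$ and $c(x,\pi(x))=\Os(\|x\|^2)$, this proves (i).

If the rollout from $x$ reaches the ball of radius $\tau^{20}$ at time $T\leq N$, then telescoping gives
\begin{align}\label{eq:tele}
W(x)=\sum_{t<T}a(x_t,\pi(x_t))-V^*(x_T),
\end{align}
where $0\leq V^*(x_T)\leq L\tau^{40}$. For (ii), inequality \eqref{eq:descent} with $r=5L\epsilon$ yields $V^*(x_t)\leq(1-\frac1{2L})^t\gamma+\Os(\tau^{42})$. So that ball is reached within $N$ steps, and each summand in \eqref{eq:tele} is $\Os(\epsilon^2)$.

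For (iii), if $T\geq1$ then $U(x)=c(x,\pi(x))+U(x^+)$, and the inequalities follow from \eqref{eq:tele}. If $T=0$, then $W(x)=-V^*(x)$, and all the quantities involved are $\Os(\tau^{40})$ by (i) and (ii).

For (iv), part (iii) and Assumption \ref{ass}(c) give $\|\pi(x)-\pi^*(x)\|\leq\sqrt{2L\theta}\leq\rho$. Then $V^*(x^+)\leq\gamma$ by \eqref{eq:descent}. Finally, $W(x^+)\leq W(x)$ if $T\geq1$, and $W(x^+)=\Os(\tau^{40})$ if $T=0$.

\subsection{Proof of Lemma \ref{lem:tail}}\label{app:tail}
We first show that for every $z\in\mathbb C$,
\begin{align}\label{eq:root}
\EE\,|S-z|^{-1/2}\leq\max\{1,|z|\}^{-1/2}.
\end{align}
The density of $S$ is at most $\frac18$, and $|S-z|\geq|S-\mathrm{Re}\,z|$. So the left side is at most $\frac18\int_{-4}^4|s|^{-1/2}ds=1$.

It remains to prove that $\EE|1-S/z|^{-1/2}\leq1$ for $z\neq0$. Let $\varphi:=\arg z$ and $t:=|S|/|z|$. Averaging over the sign of $S$ gives
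\[\tfrac12\sum_{\pm}(1+t^2\pm2t\cos\varphi)^{-1/4}.\]
This is even and convex in $\cos\varphi$, so it is at most
\[h(t):=\tfrac12\big(|1-t|^{-1/2}+(1+t)^{-1/2}\big).\]
Moreover,
\[\EE\,h(|S|/|z|)-1=\tfrac14|z|^{-1/4}\int_{1/|z|}^\infty(h(t)-1)\,t^{-5/4}dt.\]
We have $h\geq1$ on $(0,1)$, and $h$ decreases on $(1,\infty)$. So $h-1$ changes sign once, from positive to negative, and it suffices to show that the integral over $(0,\infty)$ is negative.

On $(0,1)$, write $h(t)-1=\sum_{j\geq1}b_jt^{2j}$, where $b_j\geq0$. Since $\frac{2j+1}{2j-1/4}\leq\frac{12}7$,
\[\int_0^1(h-1)\,t^{-5/4}dt\leq\tfrac{12}7\int_0^1(h-1)\,dt=\tfrac{12}7(\sqrt2-1),\]
which is less than $0.72$. On $(1,\infty)$,
\[\int_1^\infty(h-1)\,t^{-5/4}dt\leq\int_1^\infty\frac{dt}{t\sqrt{t-1}}-4<-0.85.\]
This proves \eqref{eq:root}.

Now let $p(s)=b(s-z_1)(s-z_2)$. By Cauchy--Schwarz and \eqref{eq:root},
\[\EE|p(S)|^{-1/4}\leq\big(|b|\max\{1,|z_1|\}\max\{1,|z_2|\}\big)^{-1/4}.\]
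The product in parentheses is at least $|bz_1z_2|=|p(0)|$, and at least $|b|\,|z_1+z_2|/2=|p'(0)|/2$. For degree one, use Jensen's inequality in place of Cauchy--Schwarz. Degree zero is immediate.

\subsection{Proof of Theorem \ref{thm:test}}\label{app:test}
At step $t$, let $\bar q$ be the second-order Taylor polynomial of $s\mapsto\cQ(y_t,u_s)$ at $0$, and put
\[a_t:=a(y_t,\pi(y_t)),\qquad g_t:=\nabla_ua(y_t,\pi(y_t)).\]
Suppose that $y_t\in\Omega$ and $a_t\leq w$. Then $\|\pi(y_t)-\pi^*(y_t)\|\leq\sqrt{Lw}$, and Lemma \ref{lem:local}(i) gives, for $|s|\leq\rho$,
\begin{align}\label{eq:taylor}
\cQ(y_t,u_s)=\bar q(s)+\Os(\tau^{39}),\qquad \|g_t\|^2\geq2a_t/L.
\end{align}
Note that $\bar q'(0)=g_t^\top d$. By the definitions, every measured value also satisfies
\begin{align}\label{eq:J}
J(s)=\cQ(y_t,u_s)+W(f(y_t,u_s))+\Os(\epsilon^2).
\end{align}

\emph{Part (b).} Suppose that no chain contains a faulty state. By \eqref{eq:descent} with $r=2\rho$, all their states have $V^*\leq\gamma$. Lemma \ref{lem:roll}(ii) then applies to the rollouts in the chains.

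For a rejection at the initial check, it gives $U(y)\leq v+w/8+\Os(\tau^{40})$, a contradiction. For a rejection at step $t$, equations \eqref{eq:taylor} and \eqref{eq:J} show that each value measured at that step equals $\bar q(s)+\Os(\tau^{39})$. Interpolation at $0$ and $\pm\rho$ then gives
\begin{align*}
q(s)&=\bar q(s)+\Os(\tau^{39})\quad\text{for }|s|\leq\rho,\\
q'(0)&=g_t^\top d+\Os(\tau^{26}),\qquad q''=\Os(1).
\end{align*}
As $y_t$ is not faulty, $g_t=\Os(\tau^{21})$ and $\bar q(0)=V^*(y_t)+\Os(\tau^{42})$. Since $\xi=\tau^{38}$, all the checks of the step hold. This is again a contradiction.

\emph{Part (a).} Let $W(y)>\theta$. We may assume that the initial check holds, so that $W(y)\leq w/2$. It suffices to show that each walk rejects with conditional probability at least $\frac12$.

\emph{Step 1: a walk that passes every step ends with a small gap.} At a passed step, the checks imply $|J(s)-J(0)|\leq\tau^{25}$. Also, $J(0)=U(y_t)+\Os(\tau^{40})$ by Lemma \ref{lem:roll}(iii). We have $\cQ(y_t,u_s)\geq V^*(y_t)$ and $c(y_t,u_s)\geq\|y_t\|^2\geq(J(0)-\xi)/L$. Therefore
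\begin{align*}
W(y_{t+1})&\leq W(y_t)+2\tau^{25},\\
U(y_{t+1})&\leq(1-\tfrac1L)U(y_t)+2\tau^{25}.
\end{align*}
By induction and Lemma \ref{lem:roll}(iii), every state reached by the walk has $V^*(y_t)\leq\gamma+1$ and $a_t\leq w$. So \eqref{eq:taylor} applies throughout.

If all $N$ steps are passed, then $\|y_N\|^2\leq V^*(y_N)=\Os(\tau^{25})$. Parts (i) and (ii) of Lemma \ref{lem:roll} then give
\begin{align}\label{eq:end}
W(y_N)<\beta:=\tau^{36}.
\end{align}

\emph{Step 2: the next gap is nearly quadratic in $s$.} If the checks in line 2 hold at step $t$, put $p_t:=q-\bar q$. This polynomial is determined before $S$ is drawn, and
\begin{align}
p_t(0)&=W(y_t)-a_t+\Os(\tau^{40}),\label{eq:p0}\\
|p_t'(0)|&\geq|g_t^\top d|-\tau^{19}.\label{eq:p1}
\end{align}
If the step is passed, then \eqref{eq:taylor}, \eqref{eq:J}, and line 4 give
\begin{align}\label{eq:next}
|W(y_{t+1})-p_t(s)|\leq2\xi.
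\end{align}

Call step $t$ \emph{unlucky} if $a_t>\tau^{37}$ and $|g_t^\top d|<3\tau^{19}$. A uniform unit vector satisfies $\Pr(|d_1|\leq r)\leq r\sqrt m$. By \eqref{eq:taylor}, a step is therefore unlucky with conditional probability $\Os(\tau^{1/2})$.

\emph{Step 3: the gap rarely becomes small.} Let $E_t$ be the event that steps $0,\dots,t-1$ are passed, none of them is unlucky, and $W(y_i)\geq\beta$ for all $i\leq t$. Let $E_t'$ be the event that $E_t$ holds, step $t$ is not unlucky, and its checks in line 2 hold. The event $E'_t$ is determined before $S$ is drawn at step $t$. Define
\[Z_t:=W(y_t)^{-1/4}\,\mathbf 1_{E_t},\qquad Y_t:=|p_t(\tau\rho S)|^{-1/4}\,\mathbf 1_{E'_t}.\]

On $E'_t$ there are two cases.
\begin{itemize}
\item If $a_t\leq\tau^{37}$, then \eqref{eq:p0} and $W(y_t)\geq\beta$ give $p_t(0)\geq(1-2\tau)W(y_t)$.
\item If $a_t>\tau^{37}$, then \eqref{eq:p1} gives $\frac12\tau\rho|p_t'(0)|\geq\tau^{33}\geq\theta$.
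\end{itemize}
Applying Lemma \ref{lem:tail} conditionally to $S\mapsto p_t(\tau\rho S)$, we obtain
\[\EE Y_t\leq(1-2\tau)^{-1/4}\,\EE Z_t+\theta^{-1/4}.\]
On $E_{t+1}$, inequality \eqref{eq:next} gives $|p_t(s)|\leq(1+\tau)W(y_{t+1})$. Hence $Z_{t+1}\leq(1+\tau)^{1/4}Y_t$. Since $Z_0\leq\theta^{-1/4}$ and $N\tau\leq1$, it follows that $\EE Y_t=\Os(\theta^{-1/4})$ for all $t<N$.

Say that the gap \emph{drops} at step $t$ if $E'_t$ holds, the step is passed, and $W(y_{t+1})<\beta$. In that case $|p_t(s)|\leq2\beta$, by \eqref{eq:next} and Lemma \ref{lem:roll}(iii). By Markov's inequality, a drop at step $t$ has probability at most
\[(2\beta)^{1/4}\,\EE Y_t=\Os(\tau^{1/4}).\]

By \eqref{eq:end}, a walk that does not reject must contain a draw with $|S|>1/\tau$, an unlucky step, or a drop. A union bound over the $N$ steps gives total probability $\Os(\tau^{1/4})\leq\frac12$.

\subsection{Proof of Theorem \ref{thm:search}}\label{app:search}
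Call a test \emph{valid} if it meets the hypotheses of Theorem \ref{thm:test}. We first analyze a run in which no valid test accepts a state that is not good. We show by induction that every test in such a run is valid.

\emph{Validity.} Suppose that \textsc{Extend}$(x,y)$ is called with $x$ good, $\|y-x\|\leq w/(10L)$, and $V^*\leq\gamma$ on $[x,y]$. On this segment,
\[|v-V^*|\leq2\theta+w/10\leq w/8.\]
So its tests are valid, and any frontier pair that it produces has a good first member. This covers line 1, since $0$ is good and $V^*\leq\gamma$ on the unit ball.

In line 2, assume that $x_i$ is good and $\|y_i-x_i\|\leq\rho$. Lemmas \ref{lem:local}(i) and \ref{lem:roll}(iv) give
\begin{align}\label{eq:warm}
\pi(x_i)-\pi^*(y_i)=\Os(\rho).
\end{align}
The successors probed by \textsc{Label} are within $\Os(\rho)$ of $x_i^+$. We show below that the label is $\epsilon$-accurate. So if the algorithm does not return at $y_i$, then $y_i$ is not faulty, and by \eqref{eq:warm} the state $y_{i+1}$ is also within $\Os(\rho)$ of $x_i^+$. By \eqref{eq:descent}, every point $y'$ on the segments from $x_i^+$ to these states satisfies
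\begin{align}\label{eq:recede}
V^*(y')\leq\big(1-\tfrac1{2L}\big)V^*(x_i)+\Os(\rho^2)\leq\gamma.
\end{align}
Thus these calls to \textsc{Extend} are valid, and $x_{i+1}$ is good if they succeed. The hidden constants do not depend on $i$ or on the number of restarts, because bisection restores the distance $\rho$.

\emph{Labels.} If all probed successors are good, then $J_d=\cQ(y_i,u^d)+\Os(\theta)$. Let $H:=\nabla_u^2a(y_i,\pi^*(y_i))\succeq I/L$. Taylor's theorem and \eqref{eq:warm} give
\begin{align*}
\hat g&=H\big(\pi(x_i)-\pi^*(y_i)\big)+\Os(\rho^2+\theta/\rho),\\
\hat H&=H+\Os(\rho+\theta/\rho^2).
\end{align*}
The two errors are $\Os(\tau^{22})$ and $\Os(\tau^9)$. Therefore
\[\hat u-\pi^*(y_i)=\Os(\tau^{22}+\tau^9\rho)=\Os(\tau^{22}),\]
which has norm at most $\epsilon=\tau^{21}$.

\emph{Correctness.} If $z$ is certified, then it is good. Its trajectory reaches the ball of radius $\tau^{20}$, and then converges to $0$ by Lemma \ref{lem:roll}(i). Its total cost is at most $V^*(z)+\theta+\Os(\tau^{40})\leq V^*(z)+\epsilon$.

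If $(y_i,\hat u)$ is returned, then $\|\pi(y_i)-\pi^*(y_i)\|>\epsilon$. By Lemma \ref{lem:roll}(i), $y_i$ lies outside the patched ball. So $\pi(y_i)=\mu(y_i)$, and \eqref{eq:counter} holds.

\emph{Termination.} By Theorem \ref{thm:test}(b), one of the current chains contains a faulty state. Its label differs from the input of $\pi$ by more than $5L\epsilon-\epsilon\geq4L\epsilon$. So each execution of line 2 either returns or restarts.

Iterating \eqref{eq:recede} along a chain shows that a restart replaces $x$ by a state $x'$ with
\[V^*(x')\leq\big(1-\tfrac1{2L}\big)V^*(x)+\Os(\rho^2).\]
After $N$ restarts, both members of the frontier pair would have $V^*=\Os(\rho^2)$. By Lemma \ref{lem:roll}(i) and \eqref{eq:descent} with $r=2\rho$, every chain from the rejected member would stay in the ball of radius $\tau^{11}$. It would contain no faulty state, contradicting Theorem \ref{thm:test}(b). So there are fewer than $N$ restarts.

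\emph{Complexity and confidence.} The number of tests in such a run is at most
\[n_0=\cO\big(L/w+m^2N^2+N\log\rho^{-1}\big).\]
Each test uses $\cO(kN^2)$ calls. Choose $k:=\lceil\log_2(n_0/\delta)\rceil$, and abort the algorithm if it exceeds $n_0$ tests or if $\hat H$ is singular. All tests up to and including the first false acceptance are valid. By Theorem \ref{thm:test}(a), the probability of a false acceptance is therefore at most $n_02^{-k}\leq\delta$.

\subsection{Proof of Theorem \ref{thm:learn}}\label{app:learn}
Let $n_1:=\lceil\alpha^{-1}\log(2(M+1)/\delta)\rceil$. Allow at most $(M+1)n_1$ runs of Algorithm 2, each with failure probability $\delta/(2(M+1)n_1)$. With probability at least $1-\delta/2$, all of them are correct. In that case the learner proposes at most $M+1$ hypotheses, each is used for at most $n_1$ runs, and the procedure stops within its budget.

Suppose that, for some hypothesis, the event in the theorem has $\cD$-probability less than $1-\alpha$. The probability that $n_1$ fresh initial states all lie in this event is at most $(1-\alpha)^{n_1}\leq\delta/(2(M+1))$. A union bound over the first $M+1$ hypotheses proves the probability estimate. Local exponential stability follows from Lemma \ref{lem:roll}(i), the complexity from Theorem \ref{thm:search}, and the last statement from \S\ref{sec:online}.

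\end{document}
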